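# How to approximately prune tropical trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many payoffs must be read to evaluate a *min-plus* game tree of known shape, with $N$ leaves and arbitrary nonnegative payoffs. On uniform trees, any method that is exact or that never errs needs a constant fraction of them. We prove that randomized approximation removes this obstacle. For every shape whose win/lose game can be solved with $N^{1-\delta}$ reads, the min-plus value can be found within a factor $1+\varepsilon$, with probability $2/3$, using $O(N^{1-\delta'}/\varepsilon)$ reads, where $\delta'>0$ depends only on $\delta$. The converse is immediate, so polynomial savings are possible for exactly the same shapes in both kinds of game. For uniform $d$-ary trees we also show that the optimal branching factor is within a factor $1+o(1)$ of that of randomized α-β, as $d\to\infty$.

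## 1 Introduction

A program solving a board game need not look at every line of play. On a uniform tree with $N$ leaves, α-β pruning reads about $\sqrt N$ of them when moves are ordered well [1]. With random ordering it solves every binary win/lose game in $O(N^{0.754})$ expected reads, which is essentially optimal [2,3].

Loddo and Saiu [4] extended pruning to *tropical games*. In their main example, the min-plus algebra, the player chooses how to divide a problem and the opponent adds up the costs of the parts. Such trees describe approximate parsing, AND/OR branch-and-bound [5] and shortest paths in series-parallel networks. They proved their α-pruning sound and asked for an asymptotic measure of what it saves.

On uniform trees with payoffs in $[1,2]$ it saves at most half of the leaves, as does any rule that is always right (Section 3). The question behind theirs remains: once *max* has been replaced by *plus*, can any search avoid all but a polynomially small fraction of the tree?

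Our main contribution is a complete qualitative answer for randomized search with relative error (Section 4). If the win/lose game on a tree can be solved with $N^{1-\delta}$ reads, then its min-plus value can be approximated within $1+\varepsilon$ with $O(N^{1-\delta'}/\varepsilon)$ reads. The shape must be known, but its depth, degrees and balance are arbitrary. Payoffs are arbitrary nonnegative reals, and no heuristic is assumed. The constant $\delta'$ we obtain is very small. A further contribution is quantitative (Section 5): on uniform $d$-ary trees the optimal branching factor is $(1/2+o(1))d$ as $d\to\infty$, the same as for α-β.

As far as we know, no bound $N^{1-\Omega(1)}$ was available even for the uniform binary tree and $\varepsilon=1$. The closest results have *additive* error. For payoffs in $\{0,1\}$ the value is a distance to satisfying a formula, which Fischer, Goldhirsh and Lachish [6] estimate within $\varepsilon N$; on a uniform tree, however, the value is at most $\sqrt N$. Treating sums as averages, sparse sampling [7] and its multilevel versions [8] give an error proportional to the largest possible value, which may be exponentially larger than the actual one. An equivalence similar in spirit to ours, between approximate min-plus and exact min-max *matrix products*, is due to Bringmann, Künnemann and Węgrzycki [9].

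We borrow several tools: the decomposition of expressions into contexts [10], heavy paths [11], the mixture rule behind universal portfolios [12], the combination of many rough estimates with a few accurate ones [13], random rescaling as in precision sampling [14], and Pearl's SCOUT [15].

## 2 Min-plus game syntax and semantics

### 2.1 Syntax

**Definition 1 (Arena).** An *arena* $T$ is a finite rooted tree whose internal nodes have a *turn*, $\mathcal P$ or $\mathcal O$. We write $N$ for its number of leaves. The *uniform arena* $T_{d,h}$ is the complete $d$-ary tree with $2h$ alternating plies, starting with $\mathcal P$.

**Definition 2 (Strategies).** A *strategy* is obtained by descending from the root, keeping one child at each $\mathcal P$-node and all children at each $\mathcal O$-node. A *counter-strategy* is defined with the turns exchanged. Both are identified with their sets of leaves.

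Every strategy intersects every counter-strategy. We say that two leaves *meet* at their lowest common ancestor. Leaves of a strategy meet at $\mathcal O$-nodes, and leaves of a counter-strategy at $\mathcal P$-nodes.

**Definition 3 (Restriction).** For a nonempty set $S$ of leaves, $T|S$ is the arena formed by $S$ and the nodes where its members meet. Its *alternation* $\mathrm{alt}(S)$ is the largest number of runs of equal turn on a path from its root to a leaf.

Alternation cannot increase when $S$ shrinks.

### 2.2 Semantics

Each leaf has a hidden payoff in $[0,\infty)$. The *value* $V$ is computed with $\min$ at $\mathcal P$-nodes and $+$ at $\mathcal O$-nodes. It is the least total payoff of a strategy, so it is monotone and homogeneous in the payoffs. The *win/lose game* has payoffs in $\{0,1\}$ and only asks whether $V>0$. It is a read-once AND/OR formula.

**Definition 4 (Cost).** Algorithms know $T$ and pay only for reading payoffs. They must succeed with probability at least $2/3$ on every input. Let $R(T)$ be the least worst-case cost of solving the win/lose game. For $0<\varepsilon\le1$, let $Q_\varepsilon(T)$ be the least worst-case cost of returning a number in $[V,(1+\varepsilon)V]$.

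Clearly $R(T)\le Q_\varepsilon(T)$. Also $R(T|S)\le R(T)$, since a subtree can be removed by giving it the neutral Boolean value for its parent.

An *$r$-estimate* of $V$ is a number in $[V,e^rV]$. If an estimate is correct with probability $3/4$, the median of $O(t)$ independent copies fails with probability at most $2^{-t}$. By Markov's inequality it suffices to bound expected costs, with success probability $3/4$.

## 3 α-β pruning and tropical α-pruning

We use two published results about win/lose games. Put
$$\xi_d=\tfrac14\left(d-1+\sqrt{d^2+14d+1}\right),\qquad\text{so that}\quad d/2\le\xi_d<d\quad\text{and}\quad \xi_d=d/2+O(1).$$

**Fact 1 (Saks and Wigderson [2], Santha [3]).** *For $d\ge2$, α-β with random move ordering solves the win/lose game on a complete alternating $d$-ary tree of $t$ plies, without error, in $O_d(\xi_d^t)$ expected reads. Moreover $R(T_{d,h})=\Theta_d(\xi_d^{2h})$.*

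**Fact 2 (Leonardos and Saks [16]).** *There is an absolute constant $C_0\ge1$ such that $R(T|S)\ge |S|/C_0^{\,\mathrm{alt}(S)+1}$ for all $T$ and $S$.*

Fact 2 is proved in [16] for randomized communication protocols, which can simulate a read with two bits.

Nothing like Fact 1 holds for min-plus values if we insist on either certainty or exactness.

**Proposition 1 (Limits of sound pruning).** *Consider $T_{d,h}$.*

1. *An algorithm that always returns a number in $[V,(1+\varepsilon)V]$, where $\varepsilon\ge0$, reads at least $N/(2+2\varepsilon)$ leaves on every input with payoffs in $[1,2]$.*
2. *An algorithm that returns $V$ exactly with probability $2/3$ reads at least $N/3$ leaves on average when all payoffs are $1$.*

*Proof.* (1) Here $V\ge d^h=\sqrt N$. Suppose that a run reads $q$ leaves, and set the other payoffs to $0$. The run is unchanged. A uniformly random strategy contains each leaf with probability $1/\sqrt N$, so the new value is at most $2q/\sqrt N$. Hence $\sqrt N\le(1+\varepsilon)2q/\sqrt N$.

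(2) Setting any one payoff to $0$ changes $V$, so each leaf is read with probability at least $1/3$. ∎

In particular (1), with $\varepsilon=0$, applies to tropical α-pruning under any move ordering.

## 4 Approximate pruning

We combine two rules. *Coarse pruning* skips subtrees, at the price of some precision. *Fine pruning* regains a little precision by looking more closely at very few subtrees. Alternating them keeps the error bounded while the savings accumulate.

By associativity we may assume in this section that every internal node has two children.

### 4.1 Clusters

We first give an arbitrary arena a balanced structure.

**Definition 5 (Cluster).** A *segment* is a downward path of internal nodes, together with one subtree hanging off the path at each of them. The remaining child of the last node is its *hole*. A *cluster* $K$ is a segment or a whole subtree, and $s(K)$ is its number of leaves.

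A subtree has one *output*, its value. A segment maps the value $y$ of its hole to $\min(y+a,b)$. Here $a$ is the value of the restriction to the subtrees hanging from $\mathcal O$-nodes, and $b$ is the value of the restriction to the subtrees hanging at or above the last $\mathcal P$-node. Its *outputs* are $a$ and $b$. When the path has only one turn, the missing operation and its output are omitted. The outputs are determined by the map, viewed on all real $y$. An $r$-estimate of a cluster consists of an $r$-estimate of each output.

A segment is *above* the clusters lying at or below its hole. Fix an integer $M\ge2$ and let $n=6M$.

**Lemma 1 (Splitting).** *The leaves of a cluster $K$ can be partitioned among at most $n$ clusters, its* parts, *each with at most $\max(1,s(K)/M)$ leaves, so that:*

1. *each output of $K$ is the value of a binary arena, its* formula, *whose leaves are distinct outputs of parts;*
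2. *every part supplies a leaf to some formula;*
3. *if neither of two parts is above the other, their outputs meet in a formula at a node of the same turn as the node where the parts meet in $T$.*

*Proof.* A cluster with one leaf is its own only part. Otherwise let $m=\max(1,s(K)/M)$. Call a node *heavy* if more than $m$ leaves of $K$ lie below it. If $K$ is a segment, also call its path and its hole heavy. Heavy nodes form a tree with at most $M$ lowest nodes.

Each lowest heavy node other than the hole has two subtrees with at most $m$ leaves each. These at most $2M$ subtrees are parts. The heavy nodes with exactly one heavy child form at most $2M$ maximal paths. Cut each path greedily into segments with at most $m$ leaves. Two consecutive segments have more than $m$ leaves together, so there are at most $2s(K)/m+2M\le4M$ segments. These are the other parts.

Replace each subtree part by its output and each segment part by $\min(y+a,b)$. If $K$ is a subtree, the resulting arena is its formula. If $K$ is a segment, the resulting arena is a segment with the same map, and its two restrictions described above are the formulas. Each of its leaves lies in one of these restrictions. This proves (1) and (2).

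Two parts as in (3) meet at a heavy node with zero or two heavy children. Such a node survives the replacement, and restriction preserves the nodes where leaves meet. ∎

Let $H\ge\log_MN$ be an integer. Give $T$ *level* $H$, its parts level $H-1$, and so on. Clusters of level $0$ have one leaf and one output, its payoff. Every formula has at most $2n$ leaves.

**Definition 6 (Weights).** Put $c(K)=1$ at level $0$. At higher levels, give each leaf of a formula the weight $c$ of the part supplying it. Let $c(K)$ be five times the largest total weight of a strategy or counter-strategy in a formula of $K$. Define $\rho\in(0,1)$ by $n^{-\rho}=1-1/n$, and put
$$g(K)=s(K)^{1-\rho}c(K)^{\rho}.$$

We extend $s$, $c$ and $g$ to sets of clusters by summation. By Lemma 1(2), every part $U$ of $K$ has $c(U)\le c(K)/5$, hence $g(U)\le g(K)$.

Intuitively, $c$ measures how much of the arena cannot be skipped even in the win/lose game.

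**Lemma 2 (Weight and win/lose cost).** $c(T)\le C_0\,R(T)\,(20C_0^2\log_2 2n)^H$.

*Proof.* We show that a cluster $K$ of level $j$ contains a set $S$ of leaves with
$$\mathrm{alt}(S)\le2j,\qquad |S|\ge c(K)/(20\log_22n)^j.$$
Fact 2 then gives the lemma. The case $j=0$ is trivial.

For $j>0$, take the strategy or counter-strategy defining $c(K)$. Each part supplies at most two of its leaves, so the parts involved have total weight at least $c(K)/10$. Take the set given by induction in each of these parts.

The relation "above" orders these parts as a forest. Split the forest into chains by always continuing to a child with the most descendants. A path from a root changes chain at most $\log_2n$ times. Group the chains by the number of changes needed to reach them. There are at most $\log_22n$ groups, and parts in different chains of one group are incomparable. Keep the group containing the most chosen leaves.

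Consider a kept chain with more than one part. Its parts consist of subtrees hanging from a single path of $T$, and the chosen leaves in each such subtree have alternation at most $2j-2$. Keep either those hanging from $\mathcal P$-nodes or those hanging from $\mathcal O$-nodes, whichever are more numerous. Now every chain has alternation at most $2j-1$.

By Lemma 1(3), different chains all meet at nodes of one turn, so their union has alternation at most $2j$. We have lost a factor of at most $10\cdot\log_22n\cdot2$. ∎

### 4.2 Coarse pruning

We work on blocks of $L$ levels. The *frontier* of $K$ is the set of its at most $n^L$ descendant clusters $L$ levels below. Suppose that nonnegative numbers are assigned to their outputs. Applying the formulas gives a *block value* for each output of $K$. To *consult* a frontier cluster is to learn its numbers.

**Lemma 3 (Coarse pruning).** *A randomized procedure returns, for each output of $K$, a number between its block value and $(2n)^L$ times that value. The set $S$ of clusters it consults satisfies $\mathbb E\,g(S)\le g(K)$.*

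*Proof.* We use induction on $L$, consulting $K$ itself when $L=0$. Choose a part $U$ uniformly at random and evaluate all the others recursively. Compute each formula twice, with the outputs of $U$ set to $0$ and to $\infty$, obtaining numbers $\mathit{lo}\le\mathit{hi}$. If $\mathit{hi}\le2n\cdot\mathit{lo}$ for every formula, skip $U$ and return the numbers $\mathit{hi}$. Otherwise evaluate $U$ as well and apply the formulas. One level loses a factor of at most $2n$.

For the cost, imagine that all recursive calls have been made in advance. Let $\mu$ be the value of a formula with $+$ replaced by $\max$. Some strategy has all its leaves at most $\mu$, and some counter-strategy has all its leaves at least $\mu$. Fix such a pair in each formula, and let $Z$ be the set of parts supplying their leaves. Then $c(Z)\le4c(K)/5$.

If the chosen part is outside $Z$, then $\mathit{lo}\ge\mu$ and $\mathit{hi}\le2n\mu$ in each formula, and the part is skipped. So each $U$ is skipped with probability at least $\Pr(U\notin Z)/n$. The decision is independent of the call on $U$ itself.

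Put $c'(U)=c(U)$ in $Z$ and $c'(U)=c(U)/n$ outside it. Then $\sum_U c'(U)\le c(K)$. By the choice of $\rho$ and Hölder's inequality,
$$\mathbb E\,g(S)\le\sum_Ug(U)\Bigl(1-\frac{\Pr(U\notin Z)}n\Bigr)=\mathbb E\sum_Us(U)^{1-\rho}c'(U)^\rho\le g(K).\qquad∎$$

### 4.3 Fine pruning

Suppose that the opponent moves at random, with known probabilities. Each strategy then determines a random leaf. We need to recognize whether some strategy is likely to reach a *marked* leaf, while inspecting little more than one counter-strategy.

Sampling the opponent's moves and then optimizing would let the player see the future. Instead we let her learn from earlier samples only.

**Lemma 4 (Sampling).** *For all $p,\zeta\in(0,1)$ there are $f\in(0,1)$ and $C$ with the following property. Consider a binary arena of depth at most $\ell$, where $\ell\ge1$, with a random opponent. Let its leaves have positive weights, each counter-strategy weighing at most $1$. Let $m$ be the largest probability with which a strategy reaches a marked leaf. Then a test that always inspects leaves of total weight at most $Ce^{\zeta\ell}$ accepts with probability at least $3/4$ if $m\ge p$, and rejects with probability at least $3/4$ if $m\le f$.*

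*Proof.* Choose $z>1$ with $z/(z-1)\le e^{\zeta/2}$, and put
$$\gamma=\frac{\zeta}{2\ln z},\qquad k=\lceil\gamma\ell\rceil,\qquad f=\bigl(2^{-1/\gamma}/4\bigr)^{1/p}.$$
A *run of length $j$* at a node returns numbers $X_1,\dots,X_j\in[f,1]$, as follows.

- At a leaf, all $X_i$ equal $1$ if it is marked and $f$ otherwise.
- At an $\mathcal O$-node, independently for each $i$, draw a child and make a fresh run of length $i$ there. Its last entry is $X_i$.
- At a $\mathcal P$-node, make independent runs $X'$ and $X''$ of length $j$ at the two children. Let $X_i$ be the average of $X'_i$ and $X''_i$ with weights proportional to $\prod_{q<i}X'_q$ and $\prod_{q<i}X''_q$.

A prefix of a run is distributed as a shorter run. Let $m(v)$ be the quantity $m$ for the subtree at $v$. If $v$ has height at most $t$, we claim that
$$\mathbb E[X_i\mid X_1,\dots,X_{i-1}]\le f+m(v),\tag{1}$$
$$\sum_{i\le j}\mathbb E\ln X_i\ge j(1-m(v))\ln f-t\ln2.\tag{2}$$

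Both hold at a leaf. At an $\mathcal O$-node the entries are independent, and both follow by averaging over the child. At a $\mathcal P$-node, condition on the first $i-1$ entries of both children. The weights are then fixed and the two runs remain independent, which gives (1). The weighted averages also telescope:
$$\prod_{i\le j}X_i=\frac12\Bigl(\prod_{i\le j}X'_i+\prod_{i\le j}X''_i\Bigr).$$
Keeping only the child with the larger $m$ gives (2).

Let $\bar X$ be the mean of a run of length $k$ at the root. If $m\le f$, then $\mathbb E\bar X\le2f$ by (1). If $m\ge p$, then (2) and Jensen's inequality give $\mathbb E\bar X\ge f^{1-p}2^{-1/\gamma}=4f$. The test compares the mean of $O(f^{-2})$ independent copies with $3f$.

Finally, a run of length $j$ at height $t$ inspects at most $z^j(z/(z-1))^t$ times the largest weight of a counter-strategy from its node. Indeed, at a $\mathcal P$-node these largest weights add up, and at an $\mathcal O$-node we use $\sum_{i\le j}z^i\le z^j\cdot z/(z-1)$. At the root the bound is at most $ze^{\zeta\ell}$. ∎

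In the next lemma the answer is more precise than some of the estimates it starts from.

**Lemma 5 (Fine pruning).** *For all $\nu,\zeta\in(0,1)$ there are $\eta\in(0,1/4]$ and $C$, independent of $L$, with the following property. Let $r>0$ and $\Delta=\min(r,1)$, and partition the frontier of $K$ into $A$ and $B$. Suppose that we*

- *hold $(r-\nu\eta\Delta)$-estimates of the clusters in $A$;*
- *hold $(r+\eta\Delta)$-estimates of the clusters in $B$;*
- *may request $(r-\Delta/2)$-estimates of clusters in $B$.*

*Then for any $t\ge1$ we can compute an $r$-estimate of $K$ with failure probability at most $2^{-t}$. The set $S$ of requested clusters satisfies $g(S)\le Cte^{2\zeta nL}g(K)$, even if the estimates supplied are wrong.*

*Proof.* Take $f$ from Lemma 4 with $p=\nu/4$. Put $\tau=f/16$ and $\eta=\nu\tau/4$.

Treat each output separately. Unfold its formulas into an arena of depth at most $2nL$, whose leaves are outputs of frontier clusters, possibly repeated. Give a leaf supplied by $U$ the weight $c(U)/c(K)$. By Definition 6 and induction, each counter-strategy weighs at most $1$.

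At a leaf $u$, let $V_u$ be the true value, $w_u$ the estimate we hold, and $x_u$ the one we may request. Let $V$ be the true value of the root. Let $W(v)$ be the value of node $v$ under the payoffs $w$, and $W$ that of the root. Then $V\le W\le e^{r+\eta\Delta}V$. If $W=0$ we return $0$.

Otherwise let the opponent choose children with probabilities proportional to their $W$-values. Subtrees with $W$-value $0$ are never reached. Their true value is $0$, and we ignore them. For any other node $v$, let $P(v)$ be the product of the probabilities on the path to $v$, and put
$$G(v)=\frac{W(v)}{P(v)\,W}.$$
This ratio is $1$ at the root and is unchanged by opponent moves. Player moves cannot decrease it, and a move minimizing $W$ leaves it unchanged. If $u$ is the random leaf of a strategy $\sigma$, the true cost of $\sigma$ is
$$W\cdot\mathbb E\bigl[G(u)V_u/w_u\bigr].\tag{3}$$

Call $u$ *cheap* if it comes from $B$ and $x_u\le e^{-\Delta/4}w_u$. Mark $u$ if it is cheap and $G(u)\le e^{\tau\Delta}$. Inspecting a leaf takes at most one request. Take the majority of $O(t)$ tests from Lemma 4. Return $e^{-\eta\Delta}W$ on acceptance and $W$ on rejection.

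*Rejection is wrong only if $W>e^rV$.* We show that then $m\ge p$. Take an optimal strategy for the true values, and put $Y_u=e^rV_u/w_u$. By (3), $\mathbb E[GY]<1$, so
$$\mathbb E\ln G+\mathbb E\ln Y<0.$$
We always have $\ln G\ge0$ and $\ln Y\ge-\eta\Delta$. If $u$ is not cheap then $\ln Y_u\ge\nu\eta\Delta$. This is the hypothesis for $A$, and for $B$ it follows from $w_u<e^{\Delta/4}x_u\le e^{r-\Delta/4}V_u$.

Hence the leaf is cheap with probability greater than $\nu/(1+\nu)>\nu/2$. Also $\mathbb E\ln G<\eta\Delta$, so $G>e^{\tau\Delta}$ has probability at most $\eta/\tau=\nu/4$. Thus $m\ge\nu/4$.

*Acceptance is wrong only if $V>e^{-\eta\Delta}W$.* We show that then $m\le f$. Suppose that $\sigma$ reaches a marked leaf with probability greater than $f$. Follow $\sigma$ until its next move would make $G$ exceed $e^{\tau\Delta}$, and from then on play moves minimizing $W$. The new strategy has $G\le e^{\tau\Delta}$ everywhere. It keeps all marked leaves of $\sigma$, because $G$ never decreases along a path.

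We have $V_u\le w_u$ at all leaves, and $V_u\le e^{-\Delta/4}w_u$ at marked ones. So (3) gives
$$V\le We^{\tau\Delta}\bigl(1-f(1-e^{-\Delta/4})\bigr)\le We^{\tau\Delta-f\Delta/8}=We^{-\tau\Delta}\le We^{-\eta\Delta},$$
a contradiction.

Lemma 4 bounds $c(S)$ by $Cte^{2\zeta nL}c(K)$, for a suitable $C\ge1$. By Hölder's inequality $g(S)\le s(K)^{1-\rho}c(S)^\rho$, which gives the bound on $g(S)$. ∎

### 4.4 Soundness and cost of approximate pruning

Set
$$\kappa=\rho/6,\qquad\omega=\frac{\kappa}{4\ln n},\qquad\nu=\omega/16,\qquad\zeta=\frac\kappa{8n},$$
and take $\eta$ from Lemma 5. These numbers depend only on $M$. We then take $L$ sufficiently large in terms of $M$, and define $r_0$, $\chi$ and $\theta$ by
$$r_0=\frac{8L\ln2n}{\omega},\qquad\chi=\frac{\omega\eta}{8r_0},\qquad n^{\theta L}=1+\chi.$$
As $L$ grows, $\chi=\Theta(1/L)$ and $\theta=\Theta(1/L^2)$. We shall price an $r$-estimate of $K$ at $\Phi(K)/r$, where
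$$\Phi(K)=s(K)^{1-\theta}g(K)^\theta.$$

For $U$ in the frontier of $K$, put
$$y_U=\frac{s(U)}{s(K)},\qquad t_U=\frac{g(U)}{y_U\,g(K)},\qquad\varphi_U=\frac{\Phi(U)}{\Phi(K)}=y_Ut_U^\theta.$$
Let $B=\{U:t_U>e^{\kappa L}\}$, let $A$ be the rest of the frontier, and let $y=\sum_{U\in B}y_U$. These data depend only on the arena. Intuitively, $B$ is the portion of the block that can be pruned.

**Definition 7 (Approximate pruning).** The procedure $\mathtt{est}(K,r)$ takes a cluster of level $iL$ and a precision $0<r\le r_0+1$. If $i=0$ it reads the payoff. Otherwise it performs one of three *steps*.

- **[Plain]** If $y<\omega$, call $\mathtt{est}(U,r)$ on the whole frontier and return the block values.
- **[Coarse]** If $y\ge\omega$ and $r\ge r_0$, apply Lemma 3, consulting $U$ by calling $\mathtt{est}(U,r-L\ln2n)$.
- **[Fine]** If $y\ge\omega$ and $r<r_0$, apply Lemma 5 with $t=\lceil2+L^3\log_23n\rceil$, obtaining each estimate from one call of $\mathtt{est}$.

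All calls use fresh randomness. When $i$ is a positive multiple of $J=L^2$, the step is repeated independently $O(L^3)$ times, and the median is returned for each output.

All recursive calls have precision in $(0,r_0+1]$.

**Lemma 6 (Soundness).** *With probability at least $3/4$, $\mathtt{est}(K,r)$ returns an $r$-estimate of $K$.*

*Proof.* We bound the failure probability at level $iL$ by
$$p_i=\tfrac14(3n^L)^{(i\bmod J)-J}.$$
A step has at most $2n^L$ possible recursive calls. If they are all correct, the step fails with probability at most $2^{-t}\le p_0$, by monotonicity and Lemmas 3 and 5. So it fails with probability at most $3n^Lp_{i-1}$. This is $p_i$ unless $J$ divides $i$. In that case it is $1/4$, and the median reduces it to $p_0=p_i$. ∎

The *load* of a step is the expected sum of $\varphi_U\,r/r'$ over the calls $\mathtt{est}(U,r')$ it makes. It compares the price of these calls with the price of the answer.

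**Lemma 7 (Load).** *Every step has load at most $e^{2\theta\kappa L}$.*

*Proof.* We have $\sum y_U=1$ and $\sum y_Ut_U\le n^L$. By concavity, and since $t_U>1$ on $B$,
$$\sum_U\varphi_U\le n^{\theta L}=1+\chi,\qquad\sum_{U\in B}\varphi_U\ge y.\tag{4}$$
Since $\theta\le1/2$, every subset $S$ of the frontier satisfies
$$\sum_{U\in S\cap B}\varphi_U\le e^{-\kappa L/2}\,\frac{g(S)}{g(K)}.\tag{5}$$

[Plain]. The set $A$ contributes at most $(1-y)e^{\theta\kappa L}$. By Hölder's inequality $B$ contributes at most $y^{1-\theta}n^{\theta L}$. Now $y^{1-\theta}\le y+\theta$, and $n^{\theta L}\le1+2\theta L\ln n\le2$. So $B$ contributes at most
$$y+2\omega\theta L\ln n+2\theta\le y+\theta\kappa L$$
once $L\ge4/\kappa$. The load is at most $e^{\theta\kappa L}+\theta\kappa L\le e^{2\theta\kappa L}$.

[Coarse]. Here $r/r'\le1/(1-\omega/8)$. We charge for all of $A$, and apply (5) and Lemma 3 to $B$. For large $L$ the load is at most
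$$\frac{1+\chi-\omega+e^{-\kappa L/2}}{1-\omega/8}\le1.$$

[Fine]. Put $z=\eta\Delta/r$, so that $\eta/r_0\le z\le1/4$. For the estimates we hold, $r/r'$ is at most $1+2\nu z$ on $A$ and at most $1-z/2$ on $B$. By (4) they contribute at most
$$(1+\chi)(1+2\nu z)-\frac{\omega z}2\le1+\chi-\frac{\omega z}4\le1-\chi.$$
For the requested estimates $r/r'\le2$. By (5) and Lemma 5 they contribute $O(L^3e^{-\kappa L/4})$, which is less than $\chi$ for large $L$. ∎

**Theorem 1 (Approximate tropical pruning).** *For every $\delta>0$ there are $\delta'>0$ and $C$ such that every arena $T$ with $N$ leaves and $R(T)\le N^{1-\delta}$ satisfies*
$$Q_\varepsilon(T)\le C\,N^{1-\delta'}/\varepsilon\qquad(0<\varepsilon\le1).$$

*Proof.* Choose $M$ so that $20eC_0^2\log_2(12M)\le M^\delta$, and then $L$ as above. Let $H$ be the least multiple of $L$ with $H\ge\log_MN$. Since $N\ge M^{H-L}$, Lemma 2 gives
$$c(T)\le C_0M^{\delta L}Ne^{-H}.$$
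Therefore $\Phi(T)=N\,(c(T)/N)^{\rho\theta}=O(Ne^{-\rho\theta H})$, with constants depending only on $\delta$.

The decision to make a recursive call precedes its random choices, so expected costs can be summed call by call. Each block multiplies the ratio of cost to price by at most the bound of Lemma 7. The repetitions add a factor $O(L^3)$ once in $J$ blocks. For large $L$ this factor is less than $e^{\theta\kappa LJ}=e^{\Theta(L)}$. At level $0$ the cost is $1\le(r_0+1)/r$. By induction, $\mathtt{est}(T,r)$ has expected cost at most
$$(r_0+1)\,e^{3\theta\kappa H}\,\Phi(T)/r=O\bigl(Ne^{-\rho\theta H/2}/r\bigr).$$
Take $r=\ln(1+\varepsilon)\ge\varepsilon/2$ and $\delta'=\rho\theta/(2\ln M)$. Lemma 6 completes the proof. ∎

Together with $R\le Q_\varepsilon$ and Fact 1, this gives the announced characterization.

**Corollary 1 (Prunable arenas).** *Fix $\varepsilon\in(0,1]$. A family of arenas with $N\to\infty$ has $Q_\varepsilon\le N^{1-\Omega(1)}$ if and only if it has $R\le N^{1-\Omega(1)}$. Both hold for $T_{d,h}$ with any fixed $d\ge2$.* ∎

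## 5 Wide trees

On wide uniform arenas we can nearly match α-β itself. We first obtain a rough estimate from a min-max game with randomly rescaled payoffs, and then refine it.

In this section $d$ exceeds an absolute constant. A node of *rank* $j$ is the root of a copy of $T_{d,j}$ inside $T_{d,h}$. Put $\Lambda=3+2\ln d$.

**Lemma 8 (Rescaling).** *For a node of rank $j$ and value $V$, a number lying in $[V,30\Lambda^{2j}V]$ with probability at least $3/4$ can be computed in $O_d(\xi_d^{2j})$ expected reads.*

*Proof.* Give each edge leaving an $\mathcal O$-node an independent multiplier $Z=\min(d,1/u)$, with $u$ uniform on $(0,1)$. Let $Y$ be the payoff at a leaf, $\min_iY_i$ at a $\mathcal P$-node and $\max_iZ_iY_i$ at an $\mathcal O$-node. The multipliers can be moved to the leaves, so $Y$ is a min-max value.

We compute it as in SCOUT [15]. Visit the children in random order and evaluate the first. Evaluate a later child only if a win/lose search shows that it is strictly better than all earlier ones. The $i$-th child is evaluated with probability at most $1/i$. By Fact 1, the expected cost on $t$ plies satisfies $E_t\le(1+\ln d)E_{t-1}+O_d(\xi_d^t)$. As $1+\ln d<\xi_d$, we get $E_t=O_d(\xi_d^t)$.

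We have $\mathbb EZ=1+\ln d\le\Lambda$. Following an optimal strategy and bounding maxima by sums gives $\mathbb EY\le\Lambda^jV$. In the other direction we claim that
$$\Pr\bigl(Y<V/(\Lambda^jx)\bigr)\le e^{-x}\qquad(x\ge1).\tag{6}$$

This is trivial at rank $0$. Assume it at rank $j$. Consider an $\mathcal O$-node of value $V'>0$ whose children have rank $j$ and values $p_iV'$. Put $t=\Lambda x$, and say that child $i$ *succeeds* if $Z_iY_i\ge V'/(\Lambda^jt)$.

- If $tp_i\ge1$, it fails with probability at most $e^{-tp_i}$, by (6).
- If $1/d\le tp_i<1$, it succeeds whenever $Y_i\ge p_iV'/\Lambda^j$ and $Z_i\ge1/(tp_i)$. This has probability at least $tp_i/2$.
- The remaining children have $\sum tp_i<1$.

By independence, all children fail with probability at most $e^{-(t-1)/2}\le e^{-x}/d$. A union bound over the $d$ moves of the player gives (6) at rank $j+1$.

Return $3\Lambda^jY$. By (6) and Markov's inequality, it fails with probability at most $e^{-3}+1/10$. ∎

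**Lemma 9 (Refinement).** *Let $F\ge1$, and suppose that for each node $v$ of any rank we can look up a number in $[V(v),FV(v)]$. Then we can find a number in $[V,(1+\varepsilon)V]$ for the root with probability at least $4/5$. For each $\ell$, at most $\sqrt d\,(F/\varepsilon)^2d^{7\ell/4}$ nodes of rank $h-\ell$ are looked up or read.*

*Proof.* Put $D=d^{1/4}$. We define $\mathtt{refine}(v,a)$, which aims at $[V(v),(1+a)V(v)]$. At a leaf it reads the payoff, and if $1+a\ge F$ it looks $v$ up.

Otherwise it computes $w_u=\mathtt{refine}(u,Da)$ for all $d^2$ grandchildren $u$, and $x_u=\mathtt{refine}(u,a/4)$ on demand. Each of these numbers is a median of $O(\log d)$ calls, and fails with probability at most $1/(20d^2)$. Assume that none fails. Put
$$k=\frac{1+Da}{1+a/4},\qquad b=\frac a{1+a/4},$$
so that $k-1\le Db$ and $b<4$. Replace $x_u$ by the nearest point of $[w_u/k,w_u]$. It still lies in $[V(u),(1+a/4)V(u)]$.

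At each child of $v$, draw $O(D^2\log d)$ of its children with probabilities proportional to $w_u$, and average the ratios $x_u/w_u$. (If all $w_u$ vanish, the child has value $0$.) The ratios lie in an interval of length at most $Db/k$, and their expectation $\sum x_u/\sum w_u$ is at least $1/k$. By Hoeffding's inequality, the average has relative error at most $b/8$, except with probability $1/(10d)$.

Multiply the average by $\sum w_u/(1-b/8)$, and return the least of the $d$ results. It is at least $V(v)$ and at most $(1+b/2)(1+a/4)V(v)\le(1+a)V(v)$. The total failure probability is at most $1/5$.

Give a call with parameter $a$ the weight $a^{-2}$. The calls it makes directly have total weight at most
$$O(\log d)\bigl(d^2D^{-2}+dD^2\log d\bigr)a^{-2}\le d^{7/4}a^{-2}.$$
Starting from $a=\varepsilon$, the calls at rank $h-\ell$ therefore weigh at most $d^{7\ell/4}\varepsilon^{-2}$ in total. Each has $a\le DF$, which bounds their number. ∎

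**Theorem 2 (Branching factor).** *There are absolute constants $d_0$ and $C$ such that, for all $d\ge d_0$, $h\ge1$ and $0<\varepsilon\le1$,*
$$\Omega_d\bigl(\xi_d^{2h}\bigr)\le Q_\varepsilon(T_{d,h})\le O_d\left(\frac1\varepsilon\left[\xi_d\Bigl(1+C\,\frac{\ln\ln d}{\ln d}\Bigr)\right]^{2h}\right).$$

*Proof.* The lower bound is Fact 1. For the upper bound apply Lemma 9 with $F=30\Lambda^{2h}$. The first time a node is looked up, compute and store the median of $O_d(h)$ fresh estimates from Lemma 8. These medians are correct at all nodes with probability at least $19/20$, so the answer is correct with probability at least $3/4$.

Put $\psi=4\ln4/\ln d$, which is at most $1/2$, and $\Gamma=\sqrt d\,(F/\varepsilon)^2$. The number of distinct nodes used at rank $h-\ell$ is at most
$$\min\bigl(d^{2\ell},\Gamma d^{7\ell/4}\bigr)\le\bigl(d^{2\ell}\bigr)^{1-\psi}\bigl(\Gamma d^{7\ell/4}\bigr)^{\psi}=\Gamma^\psi(d^2/4)^\ell\le\Gamma^\psi\xi_d^{2\ell}.$$
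Each costs $O_d(h\,\xi_d^{2(h-\ell)})$ on average. The total is
$$O_d\bigl(h^2\varepsilon^{-2\psi}(\xi_d\Lambda^{2\psi})^{2h}\bigr).$$
Finally $\Lambda^{2\psi}=1+O(\ln\ln d/\ln d)$, and a larger $C$ absorbs the factor $h^2$. ∎

## 6 Conclusions and future work

We have shown that the dual distributive law, which α-β uses and min-plus games lack, is not needed for polynomial savings. With randomization and a relative error, the same arenas admit such savings in both settings. On wide uniform arenas the branching factors also agree asymptotically.

We have not determined the optimal exponent for any fixed degree. For the uniform binary arena and fixed $\varepsilon$, it is at least $\log_2\xi_2=0.7537\ldots$ and strictly less than $1$. Whether it equals the α-β exponent is the main question left open.

Our bounds count payoff reads on a known tree, and the constants in Theorem 1 are far from practical. It would be useful to find a simpler rule with a substantial saving, and to extend the results to arenas with shared positions, as produced by memoization in parsing.
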